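\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\spa}{span}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Inverse optimization under the weighted span objective:\\
a strongly polynomial algorithm and tight oracle bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inverse optimization problem asks for a change of the costs that makes a prescribed solution optimal. Under the weighted span objective, the largest and the smallest weighted change should be as close to each other as possible. B\'erczi, Mendoza-Cadena and Varga solved the bound-constrained problem with a pseudo-polynomial number of calls to an oracle for the underlying problem, and asked for a strongly polynomial algorithm.

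We give such an algorithm. On a ground set of size $n$, it makes $O(n\log n)$ oracle calls for arbitrary weights and bounds; the earlier bound was $O(n^8)$ already for unit weights. We also show that the deterministic oracle complexity of the problem is $\Theta(n)$ when running time is disregarded, and that $\Omega(n/\log n)$ calls are needed even for unit weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

In inverse optimization, a solution of a combinatorial problem is fixed in advance, and the costs have to be adjusted until no other solution is cheaper. The adjustment is usually measured by a norm. If the aim is to treat the elements evenly, then it is more natural to minimize the gap between the largest and the smallest weighted change. This objective, the \emph{weighted span}, was introduced by B\'erczi, Mendoza-Cadena and Varga~\cite{BMV2}.

An optimal adjustment can be described by two numbers, its span and a common shift. For problems with a single parameter, the discrete Newton method yields strongly polynomial algorithms, and its analysis uses that the iterates move monotonically. With two parameters the shift may move back and forth, and the bound of~\cite{BMV2} depends on the magnitude of the weights. We remove this dependence, and determine how many oracle calls the problem requires.

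\paragraph*{Previous work.}
The algorithm of~\cite{BMV2} makes $O(n^2\|w\|_{-1}^6)$ oracle calls. Here $\|w\|_{-1}=\sum_s 1/w(s)$, and the weights are scaled so that their reciprocals are integers. The existence of a strongly polynomial algorithm was left open there, and we know of no later solution. The companion paper~\cite{BMV1} treats the weighted $\ell_\infty$-norm and the bottleneck Hamming distance.

For linear fractional combinatorial optimization, which has one parameter, Radzik~\cite{Radzik} showed that Newton's method is strongly polynomial. Dadush, Koh, Natura and V\'egh~\cite{DKNV} obtained $O(n\log n)$ iterations with a look-ahead variant. Their proof uses a lemma of Goemans, see~\cite{Radzik}: a geometrically decreasing sequence of positive signed subset sums of $n$ numbers has length $O(n\log n)$.

Parametric search handles any fixed number of parameters~\cite{Megiddo,NPT}. However, it simulates the algorithm for the underlying problem and restricts the operations of that algorithm, so it does not apply to a black box. General oracle methods for linear programming~\cite{GLS,DVZ} do apply, but their bounds involve encoding lengths or condition numbers, and thus depend on the weights.

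\paragraph*{Problem formulation.}
We write $[k]=\{1,\dots,k\}$ and $f(X)=\sum_{s\in X}f(s)$. An instance consists of a set $S$ of $n\ge2$ elements, a family $\cF\subseteq2^S$, an input solution $F^*\in\cF$, costs $c\in\R^S$, positive weights $w\in\R^S$, and bounds $\ell\le u$, where $\ell(s)=-\infty$ and $u(s)=+\infty$ are allowed. We look for a \emph{deviation vector} $p\in\R^S$ such that
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item $(c-p)(F^*)\le(c-p)(F)$ for every $F\in\cF$,
\item $\ell\le p\le u$, and
\item $\spa_w(p)\coloneqq\max_s w(s)p(s)-\min_s w(s)p(s)$ is as small as possible.
\end{enumerate}
A vector satisfying (a) and (b) is \emph{feasible}. The instance is \emph{unconstrained} if all bounds are infinite. The family $\cF$ is accessible only through an oracle $\cO$ that returns a cheapest member of $\cF$ for any given cost function. All other data are explicit.

\paragraph*{Our results.}
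Our main result, Theorem~\ref{thm:main}, is a deterministic algorithm that solves the problem with $O(n\log n)$ calls to $\cO$ and $O(n^2\log n)$ arithmetic operations. It is strongly polynomial whenever $\cO$ is, which answers the question of~\cite{BMV2}. The number of calls matches the one-parameter bound of~\cite{DKNV}.

This bound is optimal up to the logarithmic factor. Every deterministic algorithm needs $\Omega(n)$ calls, even on unconstrained instances and with arbitrary cost functions as queries (Theorem~\ref{thm:lower}). Conversely, $O(n)$ calls suffice if exponential time is allowed (Theorem~\ref{thm:linear}). For unit weights we prove a lower bound of $\Omega(n/\log n)$ (Theorem~\ref{thm:unit}).

\medskip
Section~\ref{sec:dev} turns the problem into a planar one. Section~\ref{sec:alg} describes and analyzes the algorithm, and extends it to multiple cost functions. Section~\ref{sec:oracle} determines the oracle complexity. One technical proof is deferred to the Appendix.

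\section{Optimal deviation vectors}\label{sec:dev}

Let $\bar u=\min_s w(s)u(s)$ and $\bar\ell=\max_s w(s)\ell(s)$. A pair $(\delta,\Delta)$ is \emph{admissible} if $\delta\ge0$, $\Delta\le\bar u$ and $\delta+\Delta\ge\bar\ell$. For such a pair, put
\[
p_{\delta,\Delta}(s)\coloneqq
\begin{cases}
\min\{(\delta+\Delta)/w(s),\,u(s)\}&\text{if $s\in F^*$},\\
\max\{\Delta/w(s),\,\ell(s)\}&\text{if $s\notin F^*$}.
\end{cases}
\]
An admissible pair is \emph{feasible} if $p_{\delta,\Delta}$ is feasible. The next lemma is essentially \cite[Lemma~1 and Corollary~2]{BMV2}; we include the short proof.

\begin{lemma}\label{lem:form}
Every admissible pair satisfies $\ell\le p_{\delta,\Delta}\le u$ and $\spa_w(p_{\delta,\Delta})\le\delta$. For every feasible deviation vector $p$, there is a feasible pair with $\delta=\spa_w(p)$.
\end{lemma}
\begin{proof}
Admissibility gives $\ell(s)\le p_{\delta,\Delta}(s)\le u(s)$ and $\Delta\le w(s)p_{\delta,\Delta}(s)\le\delta+\Delta$ for all $s$. Given a feasible $p$, let $\Delta=\min_s w(s)p(s)$ and $\delta=\spa_w(p)$. This pair is admissible. Moreover, $p_{\delta,\Delta}\ge p$ on $F^*$ and $p_{\delta,\Delta}\le p$ outside $F^*$, so (a) is preserved.
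\end{proof}

It is therefore enough to find a feasible pair with minimum $\delta$. We solve two \emph{subproblems}, one for each sign $\sigma\in\{-1,1\}$, in which $\sigma\Delta\ge0$ is required. To work in a bounded region, we use homogeneous coordinates. Consider the triangle
\[
T\coloneqq\{x=(x_0,x_1,x_2)\in\R^3\mid x_0,\,x_1,\,\sigma x_2\ge0,\ x_0+x_1+\sigma x_2=1\}.
\]
Its points with $x_0>0$ correspond bijectively to the pairs with $\delta\ge0$ and $\sigma\Delta\ge0$, through $\delta(x)=x_1/x_0$ and $\Delta(x)=x_2/x_0$. A point is \emph{feasible} if $x_0>0$ and its pair is feasible. The admissible pairs correspond to the points with $x_0>0$ of the polygon
\[
P_1\coloneqq\{x\in T\mid x_2\le\bar u x_0,\ x_1+x_2\ge\bar\ell x_0\},
\]
where an inequality with an infinite coefficient is omitted. Polygons are convex, and may be segments, points or empty. Note that $P_1$ has at most five vertices.

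To each $s\in S$ we assign the set of vectors
\[
W_s\coloneqq
\begin{cases}
\big\{\big(c(s),-\tfrac1{w(s)},-\tfrac1{w(s)}\big),\ \big(c(s)-u(s),0,0\big)\big\}&\text{if $s\in F^*$},\\[3pt]
\big\{\big(-c(s),0,\tfrac1{w(s)}\big),\ \big(\ell(s)-c(s),0,0\big)\big\}&\text{if $s\notin F^*$},
\end{cases}
\]
omitting a vector with an infinite entry. Let
\[
V\coloneqq\Big\{\sum_{s\in F\triangle F^*}a_s\Bigm| F\in\cF,\ a_s\in W_s\Big\}
\qquad\text{and}\qquad
g(x)\coloneqq\max_{v\in V}v\cdot x .
\]
Each member of $V$ is a subset sum of a fixed list of at most $2n$ vectors. The function $g$ is positively homogeneous and subadditive, and it is nonnegative since $F=F^*$ gives $0\in V$.

\begin{lemma}\label{lem:sep}
A point $x\in P_1$ with $x_0>0$ is feasible if and only if $g(x)=0$. For any $x\in\R^3$, a vector $v(x)\in V$ with $v(x)\cdot x=g(x)$ can be found with one call to $\cO$ and $O(n)$ arithmetic operations.
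\end{lemma}
\begin{proof}
Let $\gamma_s=\max\{a\cdot x\mid a\in W_s\}$. Put $c'(s)=\gamma_s$ for $s\in F^*$ and $c'(s)=-\gamma_s$ otherwise. Then $c'(F^*)-c'(F)=\sum_{s\in F\triangle F^*}\gamma_s$. Hence $g(x)=c'(F^*)-\min_{F\in\cF}c'(F)$, and a minimizer $F$ yields $v(x)$. If $x\in P_1$ and $x_0>0$, then $c'=x_0(c-p_{\delta(x),\Delta(x)})$, which together with Lemma~\ref{lem:form} proves the first statement.
\end{proof}

\section{Algorithm}\label{sec:alg}

Fix a subproblem. We maintain a polygon $P$ that contains its optimal points, and shrink it by cutting planes in the manner of Kelley~\cite{Kelley}. There are three ingredients.

\medskip\noindent\textbf{Step 1. Cutting at all vertices.} In each round we compute $v(x)$ for \emph{every} vertex $x$ of $P$, including those with a poor objective value, and add all the inequalities $v(x)\cdot y\le0$.

\medskip\noindent\textbf{Step 2. Pruning the polygon.} Further queries at intersection points of diagonals bring the number of vertices back below a constant. Thus a round takes $O(1)$ oracle calls.

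\medskip\noindent\textbf{Step 3. Bounding the number of rounds.} From a long run we extract many members of $V$, each of which dominates those found later in some direction. Subset sums of $2n$ vectors allow only $O(n\log n)$ of these.

\medskip
The procedure is given as Algorithm~\ref{alg:main}. A \emph{round} is an execution of the outer loop, and an inequality added in line~\ref{line:obj} is an \emph{objective cut}.

\begin{algorithm}[ht]
\caption{Algorithm for a subproblem.}\label{alg:main}
\DontPrintSemicolon
\KwIn{An instance, a sign $\sigma$, and the oracle $\cO$.}
\KwOut{A feasible point minimizing $\delta(x)$, or \texttt{Infeasible}.}
$P\gets P_1$\;
\While{$g(x)>0$ for some vertex $x$ of $P$}{
  $P\gets\{y\in P\mid v(x)\cdot y\le0\text{ for every vertex $x$ of $P$}\}$\;
  \While{$P$ has $\nu\ge16$ vertices}{
    label the vertices $y^1,\dots,y^\nu$ cyclically so that only $y^{\nu-1}$ and $y^\nu$ may lie on the line of the latest objective cut\;
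    $z\gets$ the intersection of the diagonals $y^1y^{1+2h}$ and $y^{1+h}y^{1+3h}$, where $h=\lfloor\nu/4\rfloor$\;
    \eIf{$g(z)>0$}{
      $P\gets\{y\in P\mid v(z)\cdot y\le0\}$\;
    }{
      $P\gets\{y\in P\mid y_1\le\delta(z)\,y_0\}$\label{line:obj}\;
    }
  }
}
\Return a vertex $x$ of $P$ with $x_0>0$ minimizing $\delta(x)$, or \texttt{Infeasible} if there is none\;
\end{algorithm}

\subsection{Pruning the polygon}

The labeling in the inner loop exists, as the line of a valid inequality contains at most two vertices of $P$, and if two, they are adjacent. The point $z$ lies in the relative interior of $P$, hence of $T$. So $z_0>0$ and $\delta(z)$ is defined.

\begin{lemma}\label{lem:prune}
An execution of the inner loop leaves at most $7\nu/8$ vertices.
\end{lemma}
\begin{proof}
The new inequality has the form $a\cdot y\le0$ with $a\ne0$ and $a\cdot z\ge0$. The vertices with $a\cdot y\ge0$ are cyclically consecutive, and they include an endpoint of each of the two diagonals. So there are at least $h+1$ of them. They are replaced by at most two vertices on the line $a\cdot y=0$. At most $\nu-h+1\le7\nu/8$ vertices remain.
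\end{proof}

\subsection{Bounding the number of rounds}

The following lemma is the heart of the analysis. It plays the role that Goemans' lemma has for one parameter. Its last step is a variant of the standard determinant bound on sums of leverage scores, see e.g.~\cite{CMP}.

\begin{lemma}\label{lem:depth}
Let $P_1\supseteq\dots\supseteq P_N$ be polygons in $T$. Suppose that $v(x)\cdot y\le0$ whenever $i<N$, $x$ is a vertex of $P_i$, and $y\in P_{i+1}$. If $g$ is positive at some vertex of $P_N$, then $N=O(n\log n)$.
\end{lemma}
\begin{proof}
For a vertex $y$ of $P_i$ with $g(y)>0$, we call $(x,v)=(y/g(y),v(y))$ a \emph{record of level $i$}. Every record satisfies $v\cdot x=g(x)=1$. By assumption, $v\cdot x'\le0$ for every record $(x',v')$ of a larger level. Fix $\eta>0$ such that $\eta\|x\|_2^2\le1$ for all records.

\medskip\noindent\emph{Moving to a smaller level.}
Let $(x,v)$ be a record of level $i$, and let $j<i$. We claim that some record $(x',v')$ of level $j$ satisfies
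\begin{equation}\label{eq:parent}
|a\cdot x'|+1\le3\,(|a\cdot x|+1)\qquad\text{for all $a\in V$.}
\end{equation}
Since $P_i\subseteq P_j$, we can write $x=y^1+y^2+y^3$, where the summands are nonnegative multiples of vertices of $P_j$. Assume that $G\coloneqq g(y^1)$ is the largest of their $g$-values. Subadditivity gives $G\ge1/3$, and every $a\in V$ satisfies
\[
G\ \ge\ a\cdot y^1\ =\ a\cdot x-a\cdot y^2-a\cdot y^3\ \ge\ a\cdot x-2G .
\]
Thus the record with $x'=y^1/G$ satisfies $|a\cdot x'|\le3|a\cdot x|+2$, which is~\eqref{eq:parent}.

\medskip\noindent\emph{Selecting records.}
Let $N_0=10^9$ and $M=\lceil N/N_0\rceil$. We select records $(x^r,v^r)$ for $r\in[M]$, the $r$th of level $i_r\ge N-(r-1)N_0$. Along with them we define the positive definite $3\times3$ matrices
\[
A_0=B_0=\eta I,\qquad A_r=A_{r-1}+v^r(v^r)^\top,\qquad B_r=\tfrac1{18}B_{r-1}+v^r(v^r)^\top .
\]
The first record is any record of level $N$. Each further one will be related to its predecessor by~\eqref{eq:parent}. As $v^s\cdot x^s=1$, this ensures $|v^s\cdot x^r|+1\le2\cdot3^{r-s}$ for $s\le r$.

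Suppose that $r<M$ records have been selected, and put $C=B_r/18$. Apply~\eqref{eq:parent} to $x^r$ and each of the levels $i_r-1,\dots,i_r-N_0$. This gives $N_0$ candidate records, and each candidate $(x',v')$ satisfies
\[
x'^\top Cx'\ \le\ \eta\|x'\|_2^2+\sum_{s\le r}18^{-(r+1-s)}(v^s\cdot x')^2\ \le\ 1+4\sum_{j\ge1}2^{-j}\ =\ 5 .
\]
So the candidate points lie in a ball of radius $\sqrt5$ in the norm defined by $C$. Since $N_0>(320\sqrt5+1)^3$, a comparison of volumes shows that two candidates $(x',v')$ and $(x'',v'')$ have points at distance at most $1/160$ in this norm. Say $(x',v')$ has the smaller level. Then $v'\cdot(x'-x'')\ge1$, and the Cauchy--Schwarz inequality gives $v'^\top C^{-1}v'\ge160^2$. We select $(x',v')$ as the next record.

\medskip\noindent\emph{Comparing $A_r$ with $B_r$.}
Define
\[
\lambda_r=(v^r)^\top A_{r-1}^{-1}v^r,\qquad
\mu_r=(v^r)^\top(B_{r-1}/18)^{-1}v^r,\qquad
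\Lambda=\{r\in[M]\mid\lambda_r\ge1\}.
\]
We have just arranged that $\mu_r\ge160^2$ for $r\ge2$. Also, $1\in\Lambda$, because $v^1\cdot x^1=1$ and $\eta\|x^1\|_2^2\le1$. Since $A_r\succeq B_r$ for all $r$, we have $\lambda_r\le\mu_r$, and the ratio $\rho_r=\det A_r/\det B_r$ is at least $1$. The matrix determinant lemma gives
\[
\frac{\rho_r}{\rho_{r-1}}=18^3\,\frac{1+\lambda_r}{1+\mu_r}.
\]
This is at most $18^3<2^{13}$ for every $r$, and at most $2\cdot18^3/160^2<1/2$ for $r\notin\Lambda$. From $\rho_0=1\le\rho_M$ we get $M-|\Lambda|\le13|\Lambda|$, that is, $|\Lambda|\ge M/14$.

\medskip\noindent\emph{Using integrality.}
Let $a^1,\dots,a^m$, where $m\le2n$, list the vectors of the sets $W_s$, and write $v^r=\sum_j\chi^r_ja^j$ with $\chi^r\in\{0,1\}^m$. Put $H_r=\sum_{s\le r}\chi^s(\chi^s)^\top$. For $r\in\Lambda$, let $y=A_{r-1}^{-1}v^r$ and $f=(a^j\cdot y)_{j\in[m]}$. Then $f\cdot\chi^r=\lambda_r\ge1$ and
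\begin{equation}\label{eq:lev}
f^\top H_{r-1}f=\sum_{s<r}(v^s\cdot y)^2\le y^\top A_{r-1}y=\lambda_r\le(f\cdot\chi^r)^2 .
\end{equation}

Call an index $r$ \emph{new} if $\chi^r$ is not in the linear span of $\chi^1,\dots,\chi^{r-1}$. At most $m$ indices are new. Let $D_r$ be the product of the nonzero eigenvalues of $H_r$, and let $D'_r$ be the Gram determinant of the vectors $\chi^s$ with $s\le r$ new, where $D_0=D'_0=1$.

At a new index, both quantities are multiplied by the squared distance of $\chi^r$ from the span of its predecessors. At any other index, $D'_r=D'_{r-1}$ and $D_r=D_{r-1}\big(1+(\chi^r)^\top H_{r-1}^+\chi^r\big)$, where $H^+$ denotes the pseudoinverse. The last factor is at least $1$. If $r\in\Lambda$, it is at least $2$ by~\eqref{eq:lev} and Cauchy--Schwarz. Finally, $D'_M$ is a positive integer, and every eigenvalue of $H_M$ is at most $mM$. Therefore
\[
2^{M/14-m}\le D_M/D'_M\le(mM)^m .
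\]
This implies $M=O(m\log m)$, and so $N\le N_0M=O(n\log n)$.
\end{proof}

\subsection{Solving the problem}

We can now prove the main result.

\begin{thm}\label{thm:main}
There is a deterministic algorithm that finds an optimal deviation vector for the bound-constrained problem under the weighted span objective, or recognizes infeasibility, using $O(n\log n)$ calls to $\cO$ and $O(n^2\log n)$ arithmetic operations. For rational input, all numbers computed or passed to $\cO$ have polynomial encoding length.
\end{thm}
\begin{proof}
Run Algorithm~\ref{alg:main} for both signs. Return $p_{\delta(x),\Delta(x)}$ for the better of the points found, and report infeasibility if neither run finds a point. By Lemma~\ref{lem:form}, it suffices to analyze one run.

\medskip\noindent\emph{Time complexity.}
A round starts with at most $15$ vertices. Each inequality increases their number by at most one, so the inner loop starts with at most $30$ vertices. By Lemmas~\ref{lem:sep} and~\ref{lem:prune}, a round takes $O(1)$ calls and $O(n)$ operations. The polygons at the beginning of the first $N$ rounds satisfy the assumptions of Lemma~\ref{lem:depth}. Hence there are $O(n\log n)$ rounds.

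\medskip\noindent\emph{Infeasibility and optimality.}
An inequality $v\cdot y\le0$ with $v\in V$ holds at every feasible point. An objective cut is made at a feasible point $z\in P$; it keeps $z$ and removes only points worse than $z$. Thus, for every feasible point, $P$ always contains a feasible point that is at least as good.

At termination $g$ vanishes at the vertices of $P$, and hence on all of $P$. So every point of $P$ with $x_0>0$ is feasible. If no vertex has $x_0>0$, then $P$ contains no feasible point, and the subproblem is infeasible. Otherwise, let $d$ be the value of the returned vertex. The inequality $x_1\ge dx_0$ holds at all vertices, including those with $x_0=0$, so it holds throughout $P$. Hence the returned vertex is optimal.

\medskip\noindent\emph{Encoding length.}
Each objective cut implies the earlier ones on $T$. So $P$ is described by the inequalities of $P_1$, inequalities given by members of $V$, and the latest objective cut. The first two kinds have polynomial encoding length. The four vertices defining $z$ are not on the line of the latest objective cut, so each is determined by two inequalities of the first two kinds. Consequently $z$ and the next objective cut have polynomial encoding length, with a bound independent of the round. The same then holds for every vertex, which we compute from its two defining lines, and for every query.
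\end{proof}

The method also handles the version with cost functions $c^1,\dots,c^k$ considered in~\cite{BMV2}, where one deviation vector has to satisfy (a) for each $c^j$.

\begin{cor}
The problem with $k$ cost functions can be solved with $O(k\log(k+1)\cdot n\log n)$ calls to $\cO$ and a strongly polynomial amount of further work.
\end{cor}
\begin{proof}
Define $g^j$ and $v^j(x)$ for each $c^j$ as before, and run Algorithm~\ref{alg:main} with $g=\max_jg^j$. At a vertex $x$, add all $k$ inequalities $v^j(x)\cdot y\le0$; at an infeasible point $z$, add one violated inequality. The inner loop starts with $O(k)$ vertices, so it is executed $O(\log(k+1))$ times per round by Lemma~\ref{lem:prune}. Lemma~\ref{lem:depth} applies to each $g^j$ separately, so there are still $O(n\log n)$ rounds. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\section{Oracle complexity}\label{sec:oracle}

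In this section only the calls to $\cO$ are counted. The upper bound is a direct application of the known technique of cutting at centerpoints, see e.g.~\cite{BO}.

\begin{thm}\label{thm:linear}
The bound-constrained problem can be solved deterministically with $O(n)$ calls to $\cO$.
\end{thm}
\begin{proof}
Fix a subproblem. In the plane of $T$, consider the lines defining $P_1$ and the lines $a\cdot x=0$, where $a$ is any subset sum of the at most $2n$ vectors in the sets $W_s$. Let $Z$ consist of the points of $P_1$ with $x_0>0$ where two of these lines cross. Then $Z$ is computable without the oracle, and $|Z|\le(4^n+5)^2$. If the subproblem is feasible, then its optimum is attained at a vertex of $\{x\in P_1\mid g(x)=0\}$, and hence at a point of $Z$.

While $Z\ne\emptyset$, choose $z\in\operatorname{conv}Z$ such that every closed half-plane containing $z$ contains at least a third of $Z$. Such a point exists by the centerpoint theorem. If $g(z)>0$, delete from $Z$ the points with $v(z)\cdot x>0$. Otherwise, store the feasible point $z$ and delete the points with $\delta(x)\ge\delta(z)$. Each call deletes at least a third of $Z$, so $O(n)$ calls are made. An optimal point can be deleted only when an optimal point is stored. We return the best stored point, or report infeasibility if there is none.
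\end{proof}

\subsection{Hard instances}

Both lower bounds use unconstrained instances of the following kind. The set $F^*$ is nonempty, has cost $0$, and is disjoint from the other members of $\cF$. Put $Y=\frac1w(F^*)$ and $t(F)=\frac1w(F)-Y$. One member $F^-$ has cost $0$ and $t(F^-)=-1$. Every other member $F$ has $t(F)\ge0$, and we call $-c(F)/(t(F)+1)$ its \emph{ratio}.

\begin{lemma}\label{lem:ratio}
The optimal span of such an instance is $1/Y$ times the largest ratio in $\cF\setminus\{F^-\}$.
\end{lemma}
\begin{proof}
A pair is feasible if and only if $\delta\ge0$ and $Y\delta\ge t(F)\Delta-c(F)$ for all $F\ne F^*$. For $F^-$ this says $\Delta\ge-Y\delta$. The other inequalities are weakest at $\Delta=-Y\delta$, where they say that $Y\delta$ is at least the ratio of $F$. The ratio of $F^*$ is $0$, so the statement follows from Lemma~\ref{lem:form}.
\end{proof}

We use a resisting oracle in the sense of Nemirovski and Yudin~\cite{NY}. Consider a deterministic algorithm that makes at most $K$ calls; we may assume that it makes exactly $K$. Starting from a family $\cF_0$, we choose a set $F_k$ upon the $k$th query, and answer with a cheapest member of $\cF_k=\cF_0\cup\{F_1,\dots,F_k\}$. At the end we choose one more set $F_{K+1}$. We will ensure the following.
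\begin{enumerate}[label=(R\arabic*)]\itemsep0em
\item For $k<l\le K+1$, some member of $\cF_k$ is at least as cheap as $F_l$ under the $k$th query.
\item The ratio of $F_{K+1}$ exceeds all ratios in $\cF_K\setminus\{F^-\}$.
\end{enumerate}
By (R1), all answers are correct for both $\cF_K$ and $\cF_{K+1}$. By (R2) and Lemma~\ref{lem:ratio}, the optimal spans of these two instances differ. Hence the algorithm fails on one of them. Adding elements that belong to no member of $\cF$ does not affect this argument, so the ground set may be padded to any larger size.

\subsection{Arbitrary weights}

The difficulty is that a query need not have the form $c-p_{\delta,\Delta}$. We make other queries uninformative by giving every pair $(t(F),c(F))$ many interchangeable representations. These are provided by the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:gadget}
There is a constant $\gamma>0$ with the following property. Let $m$ be a sufficiently large multiple of $200$, and let $Q$ be a prime with $1000\le Q\le2^{\gamma m}$. Then there are a set $E$ of size $12m$ and a matrix $\Pi\in\Z^{2\times E}$ with entries in $[-Q,Q]$ such that the following hold.
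\begin{enumerate}[label=(\alph*)]\itemsep0em
\item The set $\cN=\{x\in\{0,1\}^E\mid\Pi x=0\}$ has at least $2^{|E|}/(3mQ+1)^2$ members.
\item Let $x\in\{0,1\}^E$ and $\omega\in\Z^2$ satisfy $\|\Pi x\|_\infty\le2Q$ and $\|\omega\|_\infty\le Q$. Let $J\subseteq E$ with $|J|\le m/4$, and let $e^1,\dots,e^k\in\R^E$ with $k\le m/100$. Then some $x'\in\{0,1\}^E$ agrees with $x$ on $J$, and satisfies $\Pi x'=\omega$ and $|e^j\cdot(x'-x)|\le\|e^j\|_1/20$ for all $j\in[k]$.
\end{enumerate}
\end{lemma}

\begin{thm}\label{thm:lower}
Every deterministic algorithm needs $\Omega(n)$ calls to $\cO$ in the worst case, even on unconstrained instances. Hence the deterministic oracle complexity of the problem is $\Theta(n)$.
\end{thm}
\begin{proof}
Let $K\ge2$, let $Q$ be a prime between $352^K$ and $2\cdot352^K$, and let $m=CK$, where the constant $C$ is a sufficiently large multiple of $200$. Take $E$, $\Pi$ and $\cN$ from Lemma~\ref{lem:gadget}.

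\medskip\noindent\emph{The instance.}
For each $s\in E$, the ground set has two elements $s^0$ and $s^1$, with
\[
1/w(s^0)=Q+1,\qquad 1/w(s^1)=Q+1+\Pi_{1s},\qquad c(s^0)=0,\qquad c(s^1)=-\Pi_{2s}.
\]
The sets $F^*$ and $F^-$ consist of one further element each, of cost $0$ and of reciprocal weight $Y=|E|(Q+1)$ and $Y-1$, respectively. Thus $n=24m+2=O(K)$. For $x\in\{0,1\}^E$, let $F(x)=\{s^{x_s}\mid s\in E\}$. Then $\big(t(F(x)),-c(F(x))\big)=\Pi x$. We start from
\[
\cF_0=\{F^*,F^-\}\cup\{F(x)\mid x\in\cN\}.
\]

We will choose intervals $[0,4^K]=I_0\supset I_1\supset\dots\supset I_K$, each being the first or the last quarter of the previous one. Put $\alpha_k=\min I_k$ for $k\in[K]$, and $\alpha_{K+1}=\max I_K=\alpha_K+1$. We will have $F_k=F(x^k)$, where
\[
\Pi x^k=\omega^k\coloneqq4^K\,22^{K+1-k}\,(1,\alpha_k).
\]
The vectors $\omega^k$ are integral and satisfy $\|\omega^k\|_\infty\le352^K\le Q$. All ratios in $\cF_K\setminus\{F^-\}$ are then at most $\alpha_K$. The ratio of $F_{K+1}$ is $(\alpha_K+1)4^K/(4^K+1)$, which exceeds $\alpha_K$ because $\alpha_K<4^K$. So (R2) holds.

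\medskip\noindent\emph{The invariant.}
We maintain a nonempty set $\cL\subseteq\cN$, and a set $J\subseteq E$ on which all members of $\cL$ agree. Initially $\cL=\cN$ and $J=\emptyset$. Before each query we apply the following density-restoring step, familiar from communication complexity~\cite{GPW}. As long as some coordinate outside $J$ takes the same value on more than two thirds of $\cL$, add it to $J$ and keep only the members with that value.

Each such addition multiplies the density $|\cL|/2^{|E|-|J|}$ by more than $4/3$. Each query will divide the density by at most $11$. Since the density never exceeds $1$, Lemma~\ref{lem:gadget}(a) gives $(4/3)^{|J|}\le(3mQ+1)^2\,11^K$. Thus $|J|=O(K+\log m)$, and $|J|\le m/4$ holds throughout if $C$ is large enough.

\medskip\noindent\emph{Decomposing a query.}
Under the $k$th query, the cost of $F(x)$ is a constant minus $q\cdot x$ for some $q\in\R^E$. Choose $\kappa\in\R^2$ minimizing the $\ell_1$-norm of $q-\Pi^\top\kappa$ on $E\setminus J$. Let $e^k$ equal $q-\Pi^\top\kappa$ outside $J$ and $0$ on $J$, and put $\varepsilon=\|e^k\|_1$. On the vectors that agree with $\cL$ on $J$, we have
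\begin{equation}\label{eq:decomp}
q\cdot x=\kappa\cdot\Pi x+e^k\cdot x+\text{constant}.
\end{equation}
The optimality of $\kappa$ yields a vector $d\in[-1,1]^E$ that vanishes on $J$ and satisfies $\Pi d=0$ and $e^k\cdot d=\varepsilon$.

Let $\bar x$ be the average of $\cL$. Its coordinates outside $J$ lie in $[1/3,2/3]$. So $\bar x+d/3$ belongs to the polytope
\[
\{y\in[0,1]^E\mid\Pi y=0,\ \text{$y=\bar x$ on $J$}\},
\]
and some vertex $y$ of this polytope has $e^k\cdot y\ge e^k\cdot\bar x+\varepsilon/3$. This vertex has at most two fractional coordinates. Round them so that $e^k\cdot y$ does not decrease; then $\|\Pi y\|_\infty\le2Q$. Applying Lemma~\ref{lem:gadget}(b) with $\omega=0$, we obtain $y^k\in\cN$ that agrees with $\cL$ on $J$ and satisfies
\begin{equation}\label{eq:decoy}
e^k\cdot y^k\ge e^k\cdot\bar x+\varepsilon/4 .
\end{equation}

\medskip\noindent\emph{Answering a query.}
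Delete from $\cL$ the vectors with $e^k\cdot(x-\bar x)>\varepsilon/10$. Before the deletion, $e^k\cdot(x-\bar x)$ has mean $0$ on $\cL$ and is at least $-\varepsilon$. So at least a $1/11$ fraction remains, as promised.

Let $f(\alpha)=\kappa\cdot(1,\alpha)$. Choose $I_k$ to be the first or last quarter of $I_{k-1}$, whichever is farther from the zero of $f$. In case of a tie, or if $f$ is constant, choose either. Then $f$ has constant sign on $I_k$, and $\max_{I_k}|f|\le2\min_{I_k}|f|$.

Obtain $x^k$ by applying Lemma~\ref{lem:gadget}(b) to any member of $\cL$, with the target $\omega^k$, the current $J$, and $e^1,\dots,e^k$. After the last query, obtain $x^{K+1}$ in the same way, with the target $\omega^{K+1}$ and $e^1,\dots,e^K$.

\medskip\noindent\emph{Consistency.}
It remains to check (R1). Let $k<l$, and use the notation of the $k$th query. Over time, $\cL$ only shrinks and $J$ only grows. Hence~\eqref{eq:decomp} applies to $x^k$, $x^l$ and $y^k$, and by~\eqref{eq:decoy},
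\[
e^k\cdot x^l\le e^k\cdot\bar x+\varepsilon/10+\varepsilon/20\le e^k\cdot y^k-\varepsilon/10 .
\]
If $\kappa\cdot\omega^l\le\varepsilon/10$, then $q\cdot x^l\le q\cdot y^k$, so $F(y^k)\in\cF_0$ is at least as cheap as $F_l$. Otherwise $f(\alpha_l)>0$. As $\alpha_k,\alpha_l\in I_k$, we have $f(\alpha_k)\ge f(\alpha_l)/2$, and therefore
\[
\kappa\cdot\omega^k\ge11\,\kappa\cdot\omega^l\ge\kappa\cdot\omega^l+\varepsilon .
\]
Since $|e^k\cdot(x^k-x^l)|\le\varepsilon$, we get $q\cdot x^k\ge q\cdot x^l$. So $F_k$ is at least as cheap as $F_l$.

This proves that $K$ calls do not suffice. The second statement follows with Theorem~\ref{thm:linear}.
\end{proof}

\subsection{Unit weights}

The reciprocal weights above are exponentially large. A different construction loses only a logarithmic factor for unit weights.

\begin{thm}\label{thm:unit}
Every deterministic algorithm needs $\Omega(n/\log n)$ calls to $\cO$ in the worst case on unconstrained instances with unit weights.
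\end{thm}
\begin{proof}
Let $L=K+1$, $r=\lceil3\log_2L\rceil$ and $R=2^{r+2}L$.

\medskip\noindent\emph{The instance.}
A \emph{register} consists of an $r$-bit number $\xi$ and an $(r+1)$-bit number $\xi'$, and it \emph{encodes} $\xi'-\xi$. For an integer $0\le d\le2^r$, take $\xi$ uniformly at random and let $\xi'=\xi+d$. The top bit of $\xi'$ then has mean $d/2^r$, and all other bits have mean $1/2$. Hence every linear function of the bits has mean $\theta+\kappa d$, with $\theta$ and $\kappa$ independent of $d$. In particular, $d$ has a \emph{high} encoding, on which the function is at least $\theta+\kappa d$, and a \emph{low} encoding, on which it is at most $\theta+\kappa d$.

Let $E$ be the set of bits of $K$ registers. For $x\in\{0,1\}^E$, let $d_k(x)$ be the number encoded by the $k$th register. The ground set consists of elements $s^0,s^1$ for $s\in E$, elements $a_1,\dots,a_K$, and disjoint sets $F^*$ and $F^-$ of $|E|$ and $|E|-1$ further elements. Thus $n=O(K\log K)$. For $j\in[L]$, let
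\[
F(j,x)=\{s^{x_s}\mid s\in E\}\cup\{a_1,\dots,a_{j-1}\}.
\]
Only the elements $s^1$ have nonzero cost. Since $d_k$ is linear, we can choose their costs so that $-c(F(j,x))=\sum_kd_k(x)R^{-k}$. The ratio of $F(j,x)$ is this sum divided by $j$. We start from $\cF_0=\{F^*,F^-\}$.

\medskip\noindent\emph{Answering a query.}
Initially all indices $j\in[L]$ are \emph{alive}. Before the $k$th query, numbers $b_1,\dots,b_{k-1}\in[L^2]$ have been chosen. For each alive $j$, we have fixed contents of the first $k-1$ registers, encoding $jb_1,\dots,jb_{k-1}$. With these contents, the negated cost of $F(j,x)$ under the $k$th query is the sum of a constant $\theta_j$, a linear function of register $k$, and a linear function of the later registers. The two functions do not depend on $j$. Let $\kappa$ be the coefficient associated above with the first of them.

Choose $b_k\in[L^2]$ so that the numbers $\theta_j+\kappa jb_k$, for alive $j$, differ pairwise by at least $|\kappa|$. This is possible, as each pair of indices excludes at most two values. Let $i$ be an index with the largest of these numbers.

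Let $F_k=F(i,x)$, where $x$ continues the fixed contents of $i$ with a high encoding of $ib_k-1$, and maximizes the function of the later registers. The index $i$ is no longer alive. For every other alive $j$, fix register $k$ to a low encoding of $jb_k$. After $K$ queries, one index is alive and all its registers are fixed; this defines $F_{K+1}$.

\medskip\noindent\emph{Consistency.}
Every $F_l$ with $l>k$ uses an index $j$ that survives the $k$th query, together with its fixed contents. Since $\theta_i+\kappa(ib_k-1)\ge\theta_j+\kappa jb_k$, the set $F_k$ is at least as cheap as $F_l$ under that query. So (R1) holds.

The ratio of $F_{K+1}$ is $\sum_{h\le K}b_hR^{-h}>0$. For $k\le K$, the ratio of $F_k$ is at most
\[
\sum_{h\le k}b_hR^{-h}-\frac{R^{-k}}{L}+2^{r+1}\sum_{h>k}R^{-h}\ <\ \sum_{h\le k}b_hR^{-h}.
\]
Hence (R2) holds as well.
\end{proof}

\section{Conclusions}

We showed that bound-constrained inverse optimization under the weighted span objective reduces in strongly polynomial time to $O(n\log n)$ instances of the underlying problem, and that its deterministic oracle complexity is $\Theta(n)$. The constant in Lemma~\ref{lem:depth} is large and we did not optimize it; it appears only in the analysis. It remains open whether $O(n)$ calls can be achieved in strongly polynomial time, and whether randomized algorithms can do with fewer calls.

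\appendix
\section{Deferred proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Put $r=m/100$.

\medskip\noindent\emph{Covering all residues.}
We first find $h_1,\dots,h_m\in\{0,\dots,Q-1\}$ with the following property: for any $r$ indices and any choice of signs, the subset sums of the corresponding numbers $\pm h_i$ cover all residues modulo $Q$. This is a standard exponential sum argument.

Choose the $h_i$ independently and uniformly. For $\xi\in[Q-1]$, call $i$ \emph{bad for $\xi$} if $\xi h_i/Q$ is at distance less than $1/2000$ from an integer. As $Q\ge1000$ is prime, this has probability at most $1/500$. By Hoeffding's inequality, the probability that more than $m/200$ indices are bad for $\xi$ is $e^{-\Omega(m)}$. If $\gamma$ is small enough, a union bound gives a choice in which every $\xi$ has at most $m/200$ bad indices.

Now fix a set $X$ of $r$ indices, signs, and a residue $a$. The fraction of subsets of $X$ whose signed sum is congruent to $a$ equals
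\[
\frac1Q\sum_{\xi=0}^{Q-1}e^{-2\pi\mathrm{i}\xi a/Q}\prod_{i\in X}\frac{1+e^{\pm2\pi\mathrm{i}\xi h_i/Q}}2\ \ge\ \frac1Q\Big(1-Q\cos(\pi/2000)^{m/200}\Big).
\]
Here we used that for each $\xi\ne0$, at least $m/200$ indices of $X$ are not bad. The right-hand side is positive if $\gamma$ is small enough, which proves the property.

\medskip\noindent\emph{The matrix.}
Consider the list consisting of $h_1,\dots,h_m$ and $2m$ copies of $Q$. Split $E$ into two halves of size $6m$, one for each row of $\Pi$. On its own half, a row contains this list followed by its negative. On the other half it is zero.

The subset sums of the list take at most $3mQ+1$ values. By Cauchy--Schwarz, at least $2^{6m}/(3mQ+1)$ ordered pairs of subsets have equal sums. Applying this to both rows proves (a).

\medskip\noindent\emph{Correcting a vector.}
To prove (b), consider one row. Among its $4m$ coordinates with entry $\pm Q$, call a coordinate \emph{raising} if flipping it in $x$ increases the row's value by $Q$, and \emph{lowering} otherwise. If there are $U$ raising coordinates, then these $4m$ coordinates contribute $(2m-U)Q$ to the value. The others contribute at most $mQ$ in absolute value. Hence $|2m-U|\le m+2$, and there are at least $m-2$ coordinates of each kind.

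For each row, form three groups: the raising coordinates, the lowering coordinates, and the coordinates carrying $h_1,\dots,h_m$. Remove the members of $J$ from them. This leaves six disjoint groups, each of size at least $m/2$. For a group $G$, consider the polytope of vectors $y\in[0,1]^G$ with
\[
\sum_{s\in G}y_s=\frac{|G|}{20}\qquad\text{and}\qquad\sum_{s\in G}|e^j_s|\,y_s=\frac1{20}\sum_{s\in G}|e^j_s|\quad\text{for $j\in[k]$}.
\]
It contains the constant vector $1/20$, so it has a vertex, and a vertex has at most $k+1$ fractional coordinates. Mark the coordinates where this vertex equals $1$. Their number is at least $m/40-k-1$, which is at least $r+3$ for large $m$. Flipping any set of marked coordinates, from all six groups together, changes $e^j\cdot x$ by at most $\|e^j\|_1/20$.

Finally, for each row take $r$ marked coordinates carrying numbers $h_i$. By the covering property, we can flip some of them so that the row's value becomes congruent modulo $Q$ to the corresponding entry of $\omega$. The remaining difference is a multiple of $Q$ of absolute value at most $(r+3)Q$. We remove it by flipping at most $r+3$ marked raising or lowering coordinates. The resulting vector $x'$ satisfies (b).
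\end{proof}

\end{document}
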